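# Recovery from finitely many plane integrals in spectral Barron spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow neural networks approximate spectral Barron functions at a rate that does not deteriorate with the dimension. Lu and Mathé carried this over to inverse problems, including Radon inversion. We ask whether the number of measurements behaves as well as the number of neurons. For compactly supported functions on $\mathbb R^d$ of Barron smoothness $p>0$, we prove that the smallest worst-case $L^2$ error attainable from $n$ integrals over $k$-dimensional planes is $n^{-\gamma}$, up to logarithmic factors, where
$$\gamma=\min\Big\{\frac pk,\ \frac{2p+1}{2k+2},\ \frac12+\frac pd\Big\}.$$
This holds for all $0\le k<d$. Thus the Radon transform suffers from the curse of dimensionality, whereas the X-ray transform does not. Tikhonov regularization with a Barron penalty attains the rate.

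## 1. Introduction

Neural networks are attractive for problems with many variables because, on suitable classes of functions, their approximation rates do not deteriorate with the dimension. The model classes are the spectral Barron spaces $B^p=B^p(\mathbb R^d)$, see [3, 5], with norm
$$\|u\|_{B^p}=\int_{\mathbb R^d}|\hat u(\xi)|\,\langle\xi\rangle^p\,d\xi,\qquad \langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$
Barron [3] showed that a shallow sigmoidal network with $O(\varepsilon^{-2})$ neurons approximates any function in the unit ball of $B^1$ to $L^2$ accuracy $\varepsilon$ on a bounded set.

Lu and Mathé [14] introduced these spaces into regularization theory. Their unknown is a compactly supported function in a ball of $B^p$. One of their examples is the Radon transform, with a sinogram norm from [11]; see also [6]. For noise level $\delta$ and $p\ge2$ they reach the accuracy $\varepsilon=\delta^{p/(p+d-1)}$ with about $\varepsilon^{-2}$ neurons. The size of the reconstruction is therefore free of the curse of dimensionality. Its input, however, is a complete sinogram. This leads to the following question.

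*How many values of the transform are needed to recover a Barron function to accuracy $\varepsilon$?*

We answer it for integrals over affine planes of any dimension $k$. The cases $k=0$, $k=1$ and $k=d-1$ are point evaluation, the X-ray transform and the Radon transform. Let $e_n$ be the smallest worst-case $L^2$ error on the Barron ball, when both the $n$ planes and the reconstruction are chosen optimally. Theorem 3.5 states that
$$c\,n^{-\gamma}\le e_n\le C(\log n)^C n^{-\gamma},\qquad \gamma=\gamma(d,k,p):=\min\Big\{\frac pk,\frac{2p+1}{2k+2},\frac12+\frac pd\Big\},\tag{1.1}$$
where $p/0=\infty$. Each term comes from a different kind of function that the data fail to detect. For $k\ge1$ put $p_*=\frac{dk}{2(d-1-k)}$, which is infinite for the Radon transform.

| Range | $\gamma$ | Model for the undetected function |
|---|---|---|
| $p\le k/2$ | $p/k$ | windowed plane wave of frequency $n^{1/k}$ |
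| $k/2\le p\le p_*$ | $(2p+1)/(2k+2)$ | windowed ridge function of bandwidth $n^{1/(k+1)}$ |
| $p\ge p_*$ | $1/2+p/d$ | generic function of bandwidth $n^{1/d}$ |

In particular, $\gamma\ge1/2$ exactly when $p\ge k/2$. The curse of dimensionality is governed by the dimension of the planes.

The closest earlier result is due to Voigtlaender [18], who obtained the rate $n^{-1/2-p/d}$, up to logarithms, for point values. This is the case $k=0$ of (1.1), and we claim no novelty for it. In tomography, Natterer [16] found the rate $n^{-p/2}$ for Sobolev balls in the plane. Alberti, Felisi, Santacesaria and Trapasso [2] proved sample complexity bounds for planar images that are sparse in a wavelet basis. Their samples are complete projections, and they raise the question of also sampling the offset. Functions invisible in finitely many projections were studied by Logan [12] and Louis [13], and related dimension counts occur in ridge approximation [15]. To our knowledge, the rate for Barron classes was not known for any $k\ge1$.

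We first prove a sampling inequality in which a local variance replaces the coherence bound of compressed sensing, together with estimates that reduce the dimension of the planes. We then construct the three undetected functions. Finally, we establish a conditional stability estimate for finitely many planes and derive (1.1).

## 2. Spectral Barron spaces and their sampling

Functions of $x\in\mathbb R^d$ are real valued unless indicated, and $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. Throughout, $p>0$, $0\le k<d$, and
$$\ell:=d-1-k.$$
The integer $n\ge3$ is the measurement budget. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le C(\log n)^CY$. Constants depend only on fixed parameters, such as dimensions, exponents and the radius of the support.

### 2.1. Compactly supported functions and plane integrals

Let $B^p_R$ consist of the functions in $B^p$ supported in $\{|x|\le R\}$, where $R\ge1$. Fix $\chi\in C_c^\infty(\{|x|<2R\})$ with $\chi=1$ on $\{|x|\le R\}$.

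**Lemma 2.1.** *For $u\in B^p_R$, $\lambda\ge1$ and $0\le q\le p$,*
$$\|u\|_2\lesssim\|u\|_{B^0},\qquad \|\hat u\|_{L^2(|\xi|>\lambda)}\lesssim\lambda^{-p}\|u\|_{B^p},\tag{2.1}$$
$$\int|\hat u(\xi)|(1+|\xi|/\lambda)^q\,d\xi\lesssim\lambda^{d/2}\|u\|_2+\lambda^{-p}\|u\|_{B^p}.\tag{2.2}$$
*If $F$ on $\mathbb R^j$ is obtained from $\hat u$ by freezing $d-j$ coordinates, then for $\tau\in\{1,2\}$ and $h>0$,*
$$\|F\|_\infty\lesssim\|F\|_2\lesssim\|F\|_1,\qquad\sum_{\eta\in h\mathbb Z^j}|F(\eta)|^\tau\lesssim(1+1/h)^j\|F\|_\tau^\tau.\tag{2.3}$$

*Proof.* Since $\hat u=(2\pi)^{-d}\hat u*\hat\chi$, the inequalities of Peetre and Young give $\|\langle\xi\rangle^q\hat u\|_2\lesssim\|u\|_{B^q}$, hence (2.1). For (2.2), split the integral at $|\xi|=\lambda$ and use Cauchy–Schwarz on the ball. Similarly, $F=F*\psi$ for a fixed Schwartz function $\psi$. Young's inequality gives the first part of (2.3). Summing $|F|^\tau\lesssim|F|^\tau*|\psi|$ over the lattice gives the second. ∎

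Let $G$ be the Grassmannian of $(\ell+1)$-dimensional subspaces of $\mathbb R^d$, with invariant probability measure $dH$. Every affine $k$-plane has the form $\pi=y+H^\perp$ with $H\in G$ and $y\in H$. The Fourier slice formula reads
$$Tu(\pi)=Tu(H,y):=\int_{H^\perp}u(y+z)\,dz=(2\pi)^{-\ell-1}\int_H\hat u(\xi)e^{i\xi\cdot y}\,d\xi.\tag{2.4}$$
For a finite set $\Pi$ of $k$-planes we put $|u|_\Pi=\max_{\pi\in\Pi}|Tu(\pi)|$, with $|u|_\emptyset=0$.

Let $\mathbb E_\xi$ denote the invariant average over those $H\in G$ that contain $\xi\neq0$. Polar coordinates and rotation invariance give, for $F\ge0$,
$$\int_G\int_HF(\xi,H)\,d\xi\,dH=c_{d,k}\int_{\mathbb R^d}|\xi|^{-k}\,\mathbb E_\xi F(\xi,H)\,d\xi.\tag{2.5}$$
We also need
$$\mathbb E_\xi\langle\operatorname{dist}(\mu,H)\rangle^{-d}\lesssim\langle\operatorname{dist}(\mu,\mathbb R\xi)\rangle^{-k},\qquad\mu\in\mathbb R^d.\tag{2.6}$$
This is trivial for $k=0$. For $k\ge1$, the space $H^\perp$ is a uniformly distributed $k$-dimensional subspace of $\xi^\perp$. Hence $\operatorname{dist}(\mu,H)$ has the law of $\operatorname{dist}(\mu,\mathbb R\xi)X$, where $X=|(\omega_1,\dots,\omega_k)|$ and $\omega$ is uniform on $S^{d-2}$. Since $\mathbb P(X\le t)\lesssim t^k$ and $k<d$, a dyadic summation proves (2.6).

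### 2.2. A sampling inequality

The next lemma uses Maurey's empirical method, as in [17], separately on each level set, as in [4, 8]. What matters here is that the variance $V$ is kept as a function.

**Lemma 2.2.** *Let $(Z,\nu)$ be a probability space, let $\varphi_1,\dots,\varphi_N\colon Z\to[-1,1]$ be measurable, and let $m\ge1$. There are points $z_1,\dots,z_m\in Z$ such that, for every $x\in\mathbb R^N$, the functions $f=\sum_jx_j\varphi_j$ and $V=\sum_j|x_j|\varphi_j^2$ satisfy*
$$\int_Z\frac{f^2}{V+|f|}\,d\nu\le C\,\frac{\log^4(2mN)}m\,\|x\|_1+4\max_i|f(z_i)|.$$
*Here $C$ is an absolute constant and $0/0=0$.*

*Proof.* For $J\ge1$ let $\mathcal U_J$ be the family of sets
$$U=\Big\{\Big|\sum_{i=1}^J\psi_i\Big|>b_1,\ \ \sum_{i=1}^J\psi_i^2\le b_2\Big\},\qquad\psi_i\in\{\pm\varphi_1,\dots,\pm\varphi_N\},\quad b_1,b_2\in\{1,\dots,2J\}.$$
It has at most $(8N)^J$ members. A set of measure at least $J\log(32N)/m$ is missed by $m$ independent points of law $\nu$ with probability at most $(32N)^{-J}$. Since $\sum_{J\ge1}4^{-J}<1$, we can fix $z_1,\dots,z_m$ such that, for every $J$,
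$$\nu(U)\le J\log(32N)/m\quad\text{whenever }U\in\mathcal U_J\text{ contains no }z_i.\tag{2.7}$$

By homogeneity assume $\|x\|_1=1$, so that $|f|\le1$ and $V\le1$. Put $t_0=\max\{1/m,\,4\max_i|f(z_i)|\}$. We claim that for $t_0\le t\le v\le1$ the set $E=\{|f|>t,\ V\le v\}$ satisfies
$$\nu(E)\lesssim\frac v{t^2}\,\frac{\log^2(2mN)}m.\tag{2.8}$$

Let $J=\lceil C_0vt^{-2}\log(16m)\rceil$, with $C_0\ge4$ a large absolute constant. Draw $\psi_1,\dots,\psi_J$ independently, choosing $\operatorname{sgn}(x_j)\varphi_j$ with probability $|x_j|$. The sums $S=\sum\psi_i$ and $Q=\sum\psi_i^2$ have expectations $Jf$ and $JV$. At a fixed point of $Z$, consider the assertions
$$|S-Jf|\le Jt/4\ \text{ if }V\le6v,\qquad Q\le2Jv\ \text{ if }V\le v,\qquad Q>3Jv\ \text{ if }V>6v.$$
By the inequalities of Bernstein and Chernoff, and because $t\le v$, each fails with probability at most $2e^{-cJt^2/v}\le1/(8m)$.

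Define $U\in\mathcal U_J$ with $b_1=\lceil Jt/2\rceil\le3Jt/4$ and $b_2=\lceil2Jv\rceil\le3Jv$. By the first two assertions, each point of $E$ lies in $U$ with probability at least $3/4$. Markov's inequality then gives $\nu(U)\ge\nu(E)/2$ with probability at least $1/2$. By the first and third assertions and $|f(z_i)|\le t/4$, each $z_i$ lies in $U$ with probability at most $1/(8m)$. Some realization of $U$ therefore has measure at least $\nu(E)/2$ and contains no $z_i$. Now (2.7) gives (2.8).

The set $\{|f|\le t_0\}$ contributes at most $t_0$ to the integral. Dyadic choices of $t$ and $v$ cover its complement by $O(\log^2(2m))$ sets of the form $E\cap\{|f|\le2t,\ V+|f|\ge v/2\}$. On such a set the integrand is at most $8t^2/v$, and (2.8) completes the proof. ∎

### 2.3. Slices of Barron functions

We restrict $\hat u$ to a grid of subspaces, a higher-dimensional form of the linogram geometry [7]. Fix an integer $\beta$ with $2\beta\ge p+d$. For $1\le j\le k$ write
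$$\xi=(\eta,r,\zeta)\in\mathbb R^j\times\mathbb R\times\mathbb R^{d-j-1}.$$
Consider the scales $\lambda=2^i\lambda_*$, $i\ge0$, where $\lambda_*=\log^3n$, and put
$$\Delta_\lambda=\{(\eta,r):|\eta|_\infty\le|r|,\ \lambda/2<|r|\le\lambda\},\qquad\mathcal B_\lambda=(R\lambda)^{-1}\mathbb Z^j\cap[-2,2]^j.$$
For $\lambda=\lambda_*$ we drop the condition $\lambda/2<|r|$. Note that $\#\mathcal B_\lambda\lesssim\lambda^j$.

Given $u\in B^p_R$, define $w$ by $\hat w=\sin^{2\beta}(r/\lambda)\,\hat u$ if $\lambda>\lambda_*$, and let $w=u$ if $\lambda=\lambda_*$. The *slices* of $u$ at scale $\lambda$ are
$$u_b(t,z)=\int_{\mathbb R^j}w(y,t-b\cdot y,z)\,dy,\qquad\hat u_b(r,\zeta)=\hat w(rb,r,\zeta),\qquad b\in\mathcal B_\lambda.$$
They belong to $B^p_{R'}(\mathbb R^{d-j})$ for a fixed $R'$, and $\|u_b\|_{B^p}\lesssim\|u\|_{B^p}$ by (2.3).

The function $w$ is a combination of $O(1)$ translates of $u$, and the shear $(y,t,z)\mapsto(y,t-b\cdot y,z)$ is uniformly bi-Lipschitz. Consequently, *every $(k-j)$-plane integral of $u_b$ is a linear combination, with bounded coefficients, of $O(1)$ integrals of $u$ over $k$-planes.* These planes do not depend on $u$.

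**Lemma 2.3.** *Let $\tau\in\{1,2\}$, $a\ge1$ and $0\le q\le\kappa\le p$. Then*
$$\Big(\int_{\Delta_\lambda}\|\hat u(\eta,r,\cdot)\|_2^\tau\,d\eta\,dr\Big)^{1/\tau}\lesssim\lambda^{\frac1\tau-\frac12}\Big(\sum_{b\in\mathcal B_\lambda}\|u_b\|_2^\tau\Big)^{1/\tau}+n^{-a}\|u\|_2,\tag{2.9}$$
$$\Big(\sum_{b\in\mathcal B_\lambda}\|u_b\|_{B^q}^\tau\Big)^{1/\tau}\lessapprox\lambda^{q-\kappa}\int\langle(r,\zeta)\rangle^\kappa\,\|\hat u(\cdot,r,\zeta)\|_\tau\,dr\,d\zeta.\tag{2.10}$$

*Proof.* Choose $\psi$ on $\mathbb R^j$ such that $\hat\psi$ is a cutoff of Gevrey order two, equal to one on $[-1,1]^j$ and supported in $[-2,2]^j$. Then $|\psi(x)|\lesssim e^{-c\sqrt{|x|}}$.

Fix $|r|\le\lambda$. The $L^2(d\zeta)$-valued function $F(b)=\hat w(rb,r,\cdot)$ has spectrum in the ball of radius $R\lambda$. Moreover $\sup_b\|F(b)\|_2\lesssim\|u\|_2$, because $w$ has bounded support. Poisson summation gives
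$$F(b)=\sum_{b'\in(R\lambda)^{-1}\mathbb Z^j}F(b')\,\psi\big(R\lambda(b-b')\big).$$
Separating the terms with $b'\notin[-2,2]^j$, we obtain
$$\int_{[-1,1]^j}\|F(b)\|_2^\tau\,db\lesssim\lambda^{-j}\sum_{b\in\mathcal B_\lambda}\|\hat u_b(r,\cdot)\|_2^\tau+e^{-c'\sqrt\lambda}\|u\|_2^\tau.$$
Multiply by the Jacobian $|r|^j\le\lambda^j$, integrate over $|r|\le\lambda$, and apply Hölder's inequality in $r$ on the right. This proves (2.9), since $|\hat u|\lesssim|\hat w|$ for $(\eta,r)\in\Delta_\lambda$, and since $\lambda\ge\log^3n$.

For (2.10) put $\vartheta=\min\{1,\langle r\rangle/\lambda\}$. By (2.3),
$$\sum_{b\in\mathcal B_\lambda}|\hat u(rb,r,\zeta)|^\tau\lesssim\vartheta^{-j}\|\hat u(\cdot,r,\zeta)\|_\tau^\tau,$$
where we use the lattice estimate for $|r|\ge1$ and the supremum estimate for $|r|<1$. At every scale, including $\lambda_*$, we have $|\hat w|\lessapprox\vartheta^{2\beta}|\hat u|$. Also $\vartheta^{2\beta-j}\le(\langle r\rangle/\lambda)^{\kappa-q}$. Minkowski's integral inequality now gives (2.10). ∎

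## 3. Inverse problems with finitely many plane integrals

Let $K\subset\mathbb R^d$ be compact with nonempty interior. We use the solution set of [14], with reference element zero and radius one:
$$\mathcal M=\{u\in B^p:\operatorname{supp}u\subset K,\ \|u\|_{B^p}\le1\}.$$
The minimal error from $n$ integrals over $k$-planes is
$$e_n=\inf_{\#\Pi\le n}\ \inf_{\mathcal R}\ \sup_{u\in\mathcal M}\big\|u-\mathcal R\big((Tu(\pi))_{\pi\in\Pi}\big)\big\|_2,$$
where $\mathcal R\colon\mathbb R^\Pi\to L^2(\mathbb R^d)$ is an arbitrary map.

### 3.1. Functions that the data do not detect

Since the data are exact and the planes may cluster, a lower bound requires functions whose data vanish exactly. We shall first solve the vanishing conditions in a space of polynomials, and then localize in direction by a multiplication that preserves these conditions.

**Lemma 3.1.** *Let $d\ge2$, let $N$ be a large even integer, and put $N'=(2d+1)N$. Let $\mathcal Q$ be the space of homogeneous polynomials of degree $N$ on $\mathbb R^d$. Let $\mathcal V$ be a space of even continuous functions supported in $[-1,1]$ such that, for some $\alpha\ge0$ and all $h\in\mathcal V$,*
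$$\int t^jh(t)\,dt=0\quad(0\le j<N'),\qquad\int|\hat h(r)|\langle r\rangle^{p+d-1}dr\lesssim N^{p+d-1+\alpha}\|h\|_2.\tag{3.1}$$
*For every nonzero $F(\omega,t)=\sum_iQ_i(\omega)h_i(t)$ in $\mathcal Q\otimes\mathcal V$ there are an even polynomial $\Phi$ and a nonzero $u\in B^p_1$ such that $\|u\|_2\gtrsim N^{-p-\alpha}\|u\|_{B^p}$ and*
$$\hat u(r\omega)=\Phi(\omega)\sum_iQ_i(\omega)\hat h_i(r),\qquad r\in\mathbb R,\ \omega\in S^{d-1}.\tag{3.2}$$

*Proof.* Normalize so that $\|F(\omega,\cdot)\|_2$ has maximum one on the sphere, attained at $\omega_0$. On each great circle, $\int F(\omega,t)F(\omega_0,t)\,dt$ is a trigonometric polynomial of degree at most $N$, bounded by one. Let $\theta$ be the angle between $\omega$ and $\omega_0$. Bernstein's inequality gives $\|F(\omega,\cdot)\|_2\ge1/2$ on the cap $\theta\le1/(2N)$. Put
$$\Phi(\omega)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^{2d}.$$
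This is an even polynomial in $\omega\cdot\omega_0$ of degree at most $2dN$. It satisfies $\Phi\gtrsim1$ on the cap and $\int_{S^{d-1}}\Phi\lesssim N^{1-d}$.

On the sphere, $\Phi Q_i$ agrees with a homogeneous polynomial $\tilde Q_i$ of degree $N'$. By (3.1), $g_i(r)=r^{-N'}\hat h_i(r)$ is an even entire function of size $O(e^{|\operatorname{Im}r|})$. Thus the right side of (3.2) extends to the entire function $\sum_i\tilde Q_i(\xi)g_i(\sqrt{\xi\cdot\xi})$. Since $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, it has size $O((1+|\xi|)^{N'}e^{|\operatorname{Im}\xi|})$. By the Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1], it is the Fourier transform of a distribution $u$ supported in the unit ball. This distribution is real because $\hat u$ is real and even. Polar coordinates and (3.1) give $\|u\|_{B^p}\lesssim N^{p+\alpha}$.

For $h\in\mathcal V$ and $|r|\le N'/6$, Taylor's formula gives
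$$|\hat h(r)|\le\sqrt2\,\|h\|_2\,|r|^{N'}/N'!\le\sqrt2\,2^{-N'}\|h\|_2.$$
By Plancherel's theorem, $\int|\hat h(r)|^2|r|^{d-1}dr\gtrsim N^{d-1}\|h\|_2^2$. We apply this to $h=F(\omega,\cdot)$ and integrate over the cap, which yields $\|u\|_2\gtrsim1$. ∎

**Theorem 3.2.** *For every set $\Pi$ of at most $n$ affine $k$-planes there is a nonzero $u\in B^p_1$ with $|u|_\Pi=0$ and $\|u\|_2\gtrsim n^{-\gamma}\|u\|_{B^p}$.*

*Proof.* We construct one function for each term in (1.1).

*The exponent $1/2+p/d$.* Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$. For a suitable $N\asymp n^{1/d}$, more than $n$ of the functions $\phi(Nx-i)$, $i\in\mathbb Z^d$, are supported in the unit ball. Some nonzero combination $u$ of them satisfies $|u|_\Pi=0$. Their supports are disjoint, so $\|\nabla^ju\|_2\lesssim N^j\|u\|_2$ for every fixed $j$. Cauchy–Schwarz with the weight $\langle\xi/N\rangle^j$, $j>p+d/2$, gives $\|u\|_{B^p}\lesssim N^{p+d/2}\|u\|_2$. This settles $k=0$, and from now on $k\ge1$.

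*The exponent $p/k$.* Fix an even $\phi\in C_c^\infty((-\frac12,\frac12))$ with $\hat\phi\ge0$ and $\hat\phi(0)>0$. Let $\mathcal V$ be spanned by the function $h$ with
$$\hat h(r)=\sin^{N'}\!\Big(\frac r{2N'}\Big)\big[\hat\phi(r-\pi N')+\hat\phi(r+\pi N')\big].$$
The first factor has exponential type $1/2$ and a zero of order $N'$ at the origin. It is at least $1/2$ for $|r-\pi N'|\le1$. Hence $h$ is supported in $[-1,1]$, $\|h\|_2\gtrsim1$, and (3.1) holds with $\alpha=0$.

Vanishing on one subspace $H\in G$ imposes $O(N^\ell)$ linear conditions on $Q\in\mathcal Q$, while $\dim\mathcal Q\gtrsim N^{k+\ell}$. For a suitable $N\asymp n^{1/k}$, some $Q\ne0$ therefore vanishes on $H$ for every plane $(H,y)\in\Pi$. Apply Lemma 3.1 to $Q\otimes h$. By (2.4), the resulting $u$ satisfies $Tu(H,\cdot)=0$ for all these $H$.

*The exponent $(2p+1)/(2k+2)$.* Put $j_0=\lceil p\rceil+d$. Fix $\sigma>j_0+1$ such that $2\sigma$ is an integer with the parity of $\ell$. Let $\mathcal V$ consist of those functions
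$$h(t)=(1-t^2)_+^\sigma P(t),\qquad P(\cos\theta)=\sum_{i=0}^{2N'}a_i\cos4i\theta,$$
whose moments of order less than $N'$ vanish. Then $\dim\mathcal V>N'$.

The function $P_0(\theta)=P(\cos\theta)$ has period $\pi/2$. Integration over $[\pi/4,3\pi/4]$ thus shows that $\|P_0\|_{L^2(0,2\pi)}\lesssim\|h\|_2$. Furthermore,
$$h^{(j)}(\cos\theta)=(\sin\theta)^{2\sigma-2j}P_j(\theta),\qquad P_{j+1}=-(2\sigma-2j)\cos\theta\,P_j-\sin\theta\,P_j',$$
for $0<\theta<\pi$. The $P_j$ are trigonometric polynomials of degree $O(N)$, so $\|h^{(j_0)}\|_2\lesssim N^{j_0}\|h\|_2$. Cauchy–Schwarz with the weight $\langle r/N\rangle^{j_0}$ proves (3.1) with $\alpha=1/2$.

Let $|D|^\ell$ be the Fourier multiplier $|r|^\ell$ in the variable $t$. For $h\in\mathcal V$, the restriction of $|D|^\ell h$ to $(-1,1)$ is a polynomial of degree $O(N)$. This is clear for even $\ell$, when $\sigma$ is an integer. For odd $\ell$, we have $|D|^\ell=\pm\partial_t^\ell\mathcal H$, where $\mathcal H$ is the Hilbert transform, and $h$ is $(1-t^2)_+^{1/2}$ times a polynomial. The claim then follows from the identity for Chebyshev polynomials [1, §22.13]
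$$\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sqrt{1-s^2}\,U_{i-1}(s)}{t-s}\,ds=T_i(t),\qquad|t|<1.$$

For each $(H,y)\in\Pi$ with $|y|<1$, we require of $F\in\mathcal Q\otimes\mathcal V$ that
$$(|D|^\ell F)(\omega,\omega\cdot y)=0\qquad\text{for all }\omega\in S^{d-1}\cap H.\tag{3.3}$$
The left side is a polynomial of degree $O(N)$ on an $\ell$-dimensional sphere, so (3.3) amounts to $O(N^\ell)$ linear conditions. Since $\dim(\mathcal Q\otimes\mathcal V)\gtrsim N^{k+\ell+1}$, a nonzero solution exists for a suitable $N\asymp n^{1/(k+1)}$.

Let $u$ be given by Lemma 3.1. Polar coordinates in (2.4) yield
$$Tu(H,y)=c\int_{S^{d-1}\cap H}\Phi(\omega)\,(|D|^\ell F)(\omega,\omega\cdot y)\,d\omega,$$
which vanishes by (3.3). On planes with $|y|\ge1$, the function $u$ itself vanishes. Hence $|u|_\Pi=0$ and $\|u\|_2\gtrsim N^{-p-1/2}\|u\|_{B^p}$. ∎

### 3.2. Stability at one frequency scale

A windowed wave of frequency $\lambda$ has a sizeable integral over only a fraction $\lambda^{-k}$ of the planes. This accounts for the factor $\lambda^k$ in the first estimate below. The second estimate also uses that waves with different directions are detected by different planes.

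**Proposition 3.3.** *Let $a\ge1$ and $q\in\{0,\frac12\}$ with $q\le p$. For $1\le m\le n$ and $\lambda\ge1$ there is a set $\Pi$ of at most $m$ affine $k$-planes with the following property. For $w\in B^p_R$ put*
$$A=\int|\hat w(\xi)|(1+|\xi|/\lambda)^q\,d\xi+m|w|_\Pi+n^{-a}\|w\|_{B^p}.$$
*Then*
$$\|\hat w\|_{L^2(|\xi|\le\lambda)}^2\lessapprox\frac{\lambda^k}m\,A^2.\tag{3.4}$$
*If $1\le k\le\ell$ and $q=\frac12$, then also*
$$\|\hat w\|_{L^2(|\xi|\le\lambda)}^2\lessapprox\frac{A^2}s+\frac{A\,\|w\|_2}{\sqrt s},\qquad s=m\Big(\frac m{\lambda^d}\Big)^{k/\ell}.\tag{3.5}$$

*Proof. Step 1: truncation.* Expand $w=\chi\sum_\mu c_\mu e^{i\mu\cdot x}$, where $\mu\in\frac\pi{2R}\mathbb Z^d$ and $c_\mu=(4R)^{-d}\hat w(\mu)$. The weight $\rho(\xi)=(1+|\xi|/\lambda)^q$ satisfies $\rho(\mu)\le\rho(\xi)(1+|\xi-\mu|)$. From $\hat w=(2\pi)^{-d}\hat w*\hat\chi$ and Parseval's identity we get
$$\sum|c_\mu|\rho(\mu)\lesssim A,\qquad\sum|c_\mu|\langle\mu\rangle^p\lesssim\|w\|_{B^p},\qquad\sum|c_\mu|^2\lesssim\|w\|_2^2.$$
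Let $v$ be the part of the expansion with $|\mu|\le\Lambda:=n^{(a+1)/p}$. All sums below are over this range. We have $\|w-v\|_\infty\lesssim A/n$. Hence $\|w-v\|_2\lesssim A/m$ and, for any choice of $\Pi$, $|v|_\Pi\lesssim A/m$. Since $s\le m^2$ in (3.5), it suffices to prove both bounds with $\hat v$ on the left. We may assume $v\ne0$.

*Step 2: choice of the planes.* Put
$$W(H)=\sum_\mu\frac{|c_\mu|}{\rho(\mu)}\langle\operatorname{dist}(\mu,H)\rangle^{-d}.$$
By (2.4), $|T(\chi e^{i\mu\cdot x})(H,y)|\lesssim\langle\operatorname{dist}(\mu,H)\rangle^{-d}$. We apply Lemma 2.2 on $Z=\{(H,y):|y|\le2R\}$, with the normalized measure $dy\,dH$. As the functions $\varphi_j$ we take a small constant times
$$\rho(\mu)^{-1}T\big(\chi\cos(\mu\cdot x)\big),\qquad\rho(\mu)^{-1}T\big(\chi\sin(\mu\cdot x)\big).$$
Their number is polynomial in $n$. The resulting points form $\Pi$, which does not depend on $w$. For $f=Tv$, the coefficient vector has $\ell^1$ norm $O(A)$, and $V\lesssim W$. Thus
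$$\int_GI(H)\,dH\lessapprox\frac Am,\qquad I(H):=\int_H\frac{f(H,y)^2}{W(H)+|f(H,y)|}\,dy.\tag{3.6}$$

*Step 3: a fixed direction.* Fix $H$, and let $g$ be the orthogonal projection of $f(H,\cdot)\in L^2(H)$ onto the frequencies $|\xi|\le\lambda$. For these frequencies $1\lesssim(1+|\xi-\mu|)/\rho(\mu)$, so
$$\|g\|_\infty\lesssim\sum_\mu\frac{|c_\mu|}{\rho(\mu)}\int_H(1+|\xi-\mu|)\,|\hat\chi(\xi-\mu)|\,d\xi\lesssim W(H).$$
The number $D=\int_H|fg|$ satisfies $\|g\|_2^2\le D$. By Cauchy–Schwarz,
$$D^2\le I(H)\int_H|g|^2\big(W(H)+|f|\big)\lesssim I(H)\,W(H)\,D.$$
It follows that
$$e(H):=\int_{H\cap\{|\xi|\le\lambda\}}|\hat v(\xi)|^2\,d\xi\lesssim I(H)\,W(H).\tag{3.7}$$

*Step 4: averaging over directions.* By (2.5) and (2.6),
$$\int_Ge\gtrsim\lambda^{-k}\|\hat v\|^2_{L^2(|\xi|\le\lambda)},\qquad\int_GeW\lesssim W^*\int_Ge,$$
where
$$W^*=\sup_{\xi\ne0}\sum_\mu\frac{|c_\mu|}{\rho(\mu)}\langle\operatorname{dist}(\mu,\mathbb R\xi)\rangle^{-k}.$$
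We insert these bounds, (3.6) and (3.7) into $(\int e)^2\le\int(e/W)\cdot\int eW$. This gives
$$\|\hat v\|^2_{L^2(|\xi|\le\lambda)}\lessapprox\frac{\lambda^k}m\,A\,W^*.\tag{3.8}$$
Since $W^*\lesssim A$, we obtain (3.4).

For (3.5), define $M>0$ by $m=\lambda^{k+1}M^\ell$. Then $M\le n$ and $s=\lambda M^{k+\ell}$. The terms in $W^*$ with $\langle\operatorname{dist}(\mu,\mathbb R\xi)\rangle\ge M$ contribute $O(M^{-k}A)$. Other terms occur only if $M>1$. By Cauchy–Schwarz and comparison of the lattice sum with an integral, they contribute at most a constant times
$$\|w\|_2\Big(\int_{|t|\le C\Lambda}\frac{dt}{1+|t|/\lambda}\int_{z\in\mathbb R^{k+\ell},\,|z|\le CM}\frac{dz}{\langle z\rangle^{2k}}\Big)^{1/2}\lessapprox\|w\|_2\,(\lambda M^{\ell-k})^{1/2}.$$
Here we used $q=1/2$ and $k\le\ell$. Since $\lambda^k/m=(\lambda M^\ell)^{-1}$, estimate (3.8) becomes (3.5). ∎

For $k=0$ we take $q=0$ and $\lambda=n^{(a+1)/p}$ in (3.4), and bound the remaining frequencies by (2.1). In any dimension, this gives a set $\Pi$ of at most $m$ points with
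$$\|w\|_2\lessapprox m^{-1/2}\|w\|_{B^0}+n|w|_\Pi+n^{-a}\|w\|_{B^p},\qquad w\in B^p_R.\tag{3.9}$$

### 3.3. Conditional stability for finitely many planes

Estimate (3.5) requires $k\le\ell$. For larger $k$ we use slices to replace $k$ by $k-\ell$. The way two slicings are combined through mixed norms is modeled on the tensorization argument of Indyk and Szarek [10].

**Theorem 3.4 (conditional stability).** *There is a constant $C=C(d,k,p,R)$ such that, for every $n\ge3$, some set $\Pi$ of at most $n$ affine $k$-planes satisfies*
$$\|u\|_2\le C(\log n)^Cn^{-\gamma}\|u\|_{B^p}+n^C|u|_\Pi\qquad\text{for all }u\in B^p_R.\tag{3.10}$$

*Proof.* For a bounded budget, (2.1) suffices and no planes are needed. We may therefore assume that $n$ is large. It is enough to construct $\Pi$ with $\#\Pi\lessapprox n$, because $n$ can afterwards be reduced by a power of $\log n$.

The set $\Pi$ will consist of all planes used below. We write $\mathcal N$ for any term bounded by a constant times $n^{C_1}|u|_\Pi+n^{C_1-a}\|u\|_{B^p}$, with $C_1$ independent of $a$. Once $a$ is chosen large, such terms are admissible in (3.10). We argue by induction on $k$, simultaneously for all $d$, $p$ and $R$.

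*Case 1: $k=0$.* Estimates (3.9) and (2.2) give, for every $\lambda\ge1$,
$$\|u\|_2\lessapprox n^{-1/2}\big(\lambda^{d/2}\|u\|_2+\lambda^{-p}\|u\|_{B^p}\big)+\mathcal N.$$
Choose $\lambda^d=n/(\log n)^{C'}$ with $C'$ large, and absorb the first term.

For the next two cases define $u^\lambda$, for $\lambda\ge1$, by
$$\widehat{u^\lambda}(\xi)=\Big(\sum_{i=1}^d\sin^2(\xi_i/\lambda)\Big)^\beta\hat u(\xi).$$
This is a combination of $O(1)$ translates of $u$, with bounded coefficients and shifts. In particular, each plane integral of $u^\lambda$ costs $O(1)$ plane integrals of $u$. We have $|\hat u|\lesssim|\widehat{u^\lambda}|$ on $\{\lambda/2<|\xi|\le\lambda\}$, and for $0\le q\le p$,
$$\|u^\lambda\|_2\lesssim\|u\|_2,\qquad\int|\widehat{u^\lambda}(\xi)|(1+|\xi|/\lambda)^q\,d\xi\lesssim\lambda^{-p}\|u\|_{B^p}.\tag{3.11}$$
Hence (3.4), with $m=n$ and $w=u^\lambda$, gives
$$\|\hat u\|_{L^2(\lambda/2<|\xi|\le\lambda)}\lessapprox n^{-1/2}\lambda^{k/2-p}\|u\|_{B^p}+\mathcal N,\qquad1\le\lambda\le2n.\tag{3.12}$$
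For $k\ge1$, the frequencies $|\xi|>n^{1/k}$ contribute $O(n^{-p/k}\|u\|_{B^p})$ to $\|u\|_2$, which is admissible. Only $O(\log n)$ dyadic scales remain.

*Case 2: $k\ge1$ and $p\le k/2$.* For $\lambda\le2n^{1/k}$ we have $n^{-1/2}\lambda^{k/2-p}\lesssim n^{-p/k}$. Sum (3.12) over these dyadic scales, and treat $|\xi|\le1$ by (3.4) with $w=u$.

From now on $p>k/2$. Put $\lambda_1=n^{1/(k+1)}$, so that $\lambda_1^{-p-1/2}\le n^{-\gamma}$.

*Case 3: $1\le k\le\ell$.* Let $L=(\log n)^{C'}$, with $C'$ to be chosen, and put
$$\lambda_0=n^{1/d}/L,\qquad X=\|u\|_2,\qquad E=L^pn^{-\gamma}\|u\|_{B^p}+\mathcal N.$$
We use Proposition 3.3 with $m=n$ and $q=1/2$ at the scales $\lambda=2^i\lambda_0\le2n^{1/k}$.

For $\lambda=\lambda_0$ take $w=u$. Then $s\ge n$, and (2.2) gives $A/\sqrt s\lesssim L^{-d/2}X+E$.

For $\lambda_0<\lambda\le\lambda_1$ take $w=u^\lambda$. As a function of $\lambda$, the quantity $\lambda^{-p}s^{-1/2}$ is a multiple of a power, hence monotone. It is at most $L^pn^{-1/2-p/d}$ at $\lambda_0$, and equals $\lambda_1^{-p-1/2}$ at $\lambda_1$. Thus (3.11) gives $A/\sqrt s\lesssim E$.

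For $\lambda>\lambda_1$ use (3.12), in which $n^{-1/2}\lambda^{k/2-p}\le\lambda_1^{-p-1/2}$.

Applying (3.5) in the first two ranges and summing over all scales, we find
$$X^2\lessapprox E^2+EX+L^{-d/2}X^2,$$
with constants independent of $C'$. For large $C'$ the last term is absorbed, and $X\lessapprox E$.

*A reduction for the remaining cases.* Define
$$Y_\kappa(u)=\max\int_{\mathbb R^{\ell+1}}\langle\xi'\rangle^\kappa\,\|\hat u(\xi',\cdot)\|_{L^2(\mathbb R^k)}\,d\xi',$$
where the maximum is over all choices of $\ell+1$ coordinates as $\xi'$. By (2.3), $Y_\kappa(u)\lesssim\|u\|_{B^\kappa}$. Suppose that $q\ge0$ and
$$\kappa:=\frac k2+\frac{qd}{\ell+1}\le p.$$

Take slices with $j=k$ at the scales $\lambda\le2n^{1/k}$ of Section 2.3. They are functions on $\mathbb R^{\ell+1}$. We sample each at no more than $m=\lceil n/\lambda^k\rceil$ points, which costs $O(n)$ plane integrals of $u$ per scale. By (3.9) if $q=0$, and by Case 1 if $q>0$, the points can be chosen so that
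$$\|u_b\|_2\lessapprox m^{-\frac12-\frac q{\ell+1}}\|u_b\|_{B^q}+\mathcal N.$$
Now Lemma 2.3 with $\tau=2$ gives
$$\|\hat u\|_{L^2(\Delta_\lambda\times\mathbb R^\ell)}\lessapprox(n/\lambda^k)^{-\frac12-\frac q{\ell+1}}\lambda^{q-\kappa}\,Y_\kappa(u)+\mathcal N.$$
The powers of $\lambda$ cancel by the choice of $\kappa$. Taken over all scales and all orderings of the coordinates, the sets $\Delta_\lambda\times\mathbb R^\ell$ cover $\{|\xi|\le n^{1/k}\}$. Hence
$$\|u\|_2\lessapprox n^{-\frac12-\frac q{\ell+1}}\,Y_\kappa(u)+n^{-\gamma}\|u\|_{B^p}+\mathcal N.\tag{3.13}$$

*Case 4: $\ell=0<k$.* Take $q=(p-k/2)/d$ in (3.13). Then $\kappa=p$ and $\frac12+q=\frac{2p+1}{2k+2}\ge\gamma$, as required.

*Case 5: $1\le\ell<k$.* By (3.13) with $q=0$, it remains to prove
$$Y_{k/2}(u)\lessapprox n^{1/2-\gamma}\|u\|_{B^p}+\mathcal N.\tag{3.14}$$
Fix a choice of the coordinates $\xi'$. By (2.3), the region $|\xi'|>\lambda_1$ contributes $O(\lambda_1^{k/2-p}\|u\|_{B^p})$, and $\lambda_1^{k/2-p}=n^{1/2}\lambda_1^{-p-1/2}\le n^{1/2-\gamma}$.

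We cover the rest by the sets $\Delta_\lambda$ with $j=\ell$ and $\lambda\le2\lambda_1$, taking each coordinate of $\xi'=(\eta,r)$ as $r$ in turn. The slices are now functions on $\mathbb R^{k+1}$, and we have access to their integrals over $(k-\ell)$-planes. Put
$$\gamma'=\max\{\gamma-\tfrac12,\tfrac12\},\qquad q=\max\{(k-\ell+1)\gamma'-\tfrac12,\ (k+1)(\gamma'-\tfrac12)\}.$$
Then $q\ge(k-\ell)\gamma'>0$, and (1.1) shows that $\gamma(k+1,k-\ell,q)\ge\gamma'$. Define
$$\alpha=\tfrac{k+1}2+\ell\gamma'+q-p=\max\{(k+1)\gamma'+\tfrac k2,\ d\gamma'\}-p.$$
We claim that
$$q\le p,\qquad n^{-\gamma'}\lambda^\alpha\lesssim n^{1/2-\gamma}\quad(1\le\lambda\le2\lambda_1).\tag{3.15}$$
If $\gamma\ge1$, then $\gamma'=\gamma-\frac12$, and (1.1) gives
$$\alpha=\max\{(k+1)\gamma-\tfrac12,\ d(\gamma-\tfrac12)\}-p\le0.$$
Both assertions follow. If $\gamma<1$, then $\gamma'=\frac12$, $q=\frac{k-\ell}2<p$ and $\alpha=k+\frac12-p$. The values of $n^{-1/2}\lambda^\alpha$ at $\lambda=1$ and $\lambda=\lambda_1$ are $n^{-1/2}$ and $n^{1/2}\lambda_1^{-p-1/2}$. Both are at most $n^{1/2-\gamma}$, which proves (3.15).

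Apply the induction hypothesis to each slice, with smoothness $q$ and budget $\lceil n/\lambda^\ell\rceil$. This costs $O(n)$ plane integrals of $u$ per scale and gives
$$\|u_b\|_2\lessapprox(n/\lambda^\ell)^{-\gamma'}\|u_b\|_{B^q}+\mathcal N.$$
Lemma 2.3 with $\tau=1$ and $\kappa=p$ now yields
$$\int_{\Delta_\lambda}\langle\xi'\rangle^{k/2}\|\hat u(\xi',\cdot)\|_2\,d\xi'\lessapprox\lambda^{\frac{k+1}2}(n/\lambda^\ell)^{-\gamma'}\lambda^{q-p}\|u\|_{B^p}+\mathcal N=n^{-\gamma'}\lambda^\alpha\|u\|_{B^p}+\mathcal N.$$
Summing over the scales and using (3.15) proves (3.14). This completes the induction. ∎

### 3.4. Rate and complexity of the reconstruction

Let $\Pi$ be the set from Theorem 3.4, for a ball containing $K$. Suppose that $u^\dagger\in\mathcal M$ and that the data obey $|y^\delta_\pi-Tu^\dagger(\pi)|\le\delta$ for all $\pi\in\Pi$, where $\delta>0$. For such data the Tikhonov functional of [14] becomes
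$$\mathcal J(v)=\max_{\pi\in\Pi}|Tv(\pi)-y^\delta_\pi|^2+\delta^2\|v\|_{B^p},\qquad v\in B^p,\ \operatorname{supp}v\subset K.$$

**Theorem 3.5.** *Let $0\le k<d$ and $p>0$, and let $\gamma$ be given by (1.1). There are constants $c,C>0$, depending only on $d,k,p,K$, such that*
$$c\,n^{-\gamma}\le e_n\le C(\log n)^Cn^{-\gamma},\qquad n\ge3.$$
*The lower bound persists if each plane may be chosen in view of the preceding data. Moreover, $\mathcal J$ has a minimizer, and every minimizer $u^\delta$ satisfies*
$$\|u^\delta-u^\dagger\|_2\le C(\log n)^Cn^{-\gamma}+n^C\delta.\tag{3.16}$$

*Proof.* For the lower bound we may assume, after a translation and a dilation, that $K$ contains the unit ball. Given a method, consider the planes that it selects when all data are zero. Theorem 3.2 provides $u\in\mathcal M$ with zero integrals over these planes and $\|u\|_2\gtrsim n^{-\gamma}$. The method returns the same function for $u$ and $-u$, so one of the two errors is at least $\|u\|_2$.

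A minimizing sequence for $\mathcal J$ is bounded in $B^p$, and hence uniformly bounded and equicontinuous. A subsequence converges uniformly, and its Fourier transforms converge pointwise. By Fatou's lemma the limit is a minimizer.

Every minimizer satisfies $\mathcal J(u^\delta)\le\mathcal J(u^\dagger)\le2\delta^2$. Therefore $\|u^\delta-u^\dagger\|_{B^p}\le3$ and $|u^\delta-u^\dagger|_\Pi\le3\delta$, and (3.10) gives (3.16). Exact data satisfy the noise bound for every $\delta>0$. Taking $\delta$ small proves the upper bound for $e_n$. ∎

Up to logarithmic factors, the number of integrals necessary and sufficient for accuracy $\varepsilon$ is thus
$$n(\varepsilon)=\varepsilon^{-\max\left\{\frac kp,\ \frac{2k+2}{2p+1},\ \frac{2d}{d+2p}\right\}}.$$
If $p\ge1$, Barron's theorem [3] then replaces $u^\delta$ on $K$ by a shallow network with $O(\varepsilon^{-2})$ neurons, at an additional error $\varepsilon$.

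**Example 1 (Radon transform).** For $k=d-1\ge1$,
$$\gamma=\min\Big\{\frac p{d-1},\frac{2p+1}{2d}\Big\}.$$
At least $c\,\varepsilon^{-(d-1)/p}$ sinogram values are needed, even when $O(\varepsilon^{-2})$ neurons suffice to represent the reconstruction.

**Example 2 (X-ray transform).** For $k=1$ and $p\ge1/2$, we have $\gamma\ge1/2$ in every dimension. In $\mathbb R^3$, the exponent is $p$ for $p\le\frac12$, then $(2p+1)/4$ for $\frac12\le p\le\frac32$, and $\frac12+\frac p3$ for $p\ge\frac32$. For Barron's original smoothness $p=1$ and $d\ge4$, it equals $\frac12+\frac1d$.

**Remark.** The first construction in Theorem 3.2 applies to any $n$ linear functionals. For $p\ge p_*$, plane integrals are therefore as informative as arbitrary linear measurements, up to logarithms. The second construction annihilates the complete projections $Tu(H,\cdot)$. For $p\le k/2$, it follows that $n$ single integrals are as informative as $n$ complete projections, again up to logarithms.

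## 4. Discussion and conclusion

We determined the exponent of optimal recovery from $k$-plane integrals on compactly supported Barron balls, for all dimensions and all positive smoothness indices. A link condition and a dimension-independent network width, as in [14], do not guarantee that few measurements suffice. For plane integrals, the number of measurements stays within $\varepsilon^{-2}$, up to logarithms, exactly when $k\le2p$.

Our statements about the curse of dimensionality concern exponents, as in [14, 18]. The constants and the power of the logarithm may depend on $d$. We have not determined which logarithmic factors are necessary. The lower bounds concern deterministic methods in the worst case.

Estimate (3.16) shows that polynomially accurate data suffice for the rate. The factor $n^C$ in front of $\delta$ has not been optimized, and the sharp joint dependence on $n$ and $\delta$ is not settled here. Finally, our planes come from a random selection, followed by finite differences and slicing. It would be useful to know whether independent uniformly distributed planes already achieve the same rate.
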